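# Closed Filament Plots and the Factor Four in Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filament plot draws a point $x\in\mathbb R^d$ as the unit-length space curve with Bishop curvatures $\Phi x$. Strawn found the isotropic isometries $\Phi$ of least mean quadratic variation and named closed filaments as a further goal. We determine how far his results extend to closed curves. We allow a common offset in the curvatures, which is necessary and changes no distances.

For real-analytic plots, closure costs a factor of exactly four: for every nonzero dataset, the infimum of the mean quadratic variation of $\Phi$ is four times Strawn's optimum. The upper bound is a construction with trigonometric polynomial $\Phi$. The lower bound rests on a classification of the non-planar analytic affine families of closed space curves, and it fails for $C^\infty$ plots. We also prove that closure is incompatible with the tour property, even for merely continuous plots: if every time slice of $\Phi$ has rank two, then almost no filament is closed.

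**Contents.** 1. Introduction. 2. Aesthetic Optimization with Closed Curves. 3. Main Results. 4. Hinge Paths and Trees. 5. Classification of Closed Plots. 6. The Factor Four. 7. Finite Datasets and Smooth Plots. 8. Conclusion and Future Directions.

## 1. Introduction

### Lossless Visualizations by Curves

Andrews plots [2] represent data points by functions and preserve all Euclidean distances. Strawn [16] replaced the functions by pairs of functions and used each pair as the curvatures of a space curve, called a filament. He found the smoothest such representations and showed that one of them is nearly a tour of planar projections. Rimerman and Strawn [14] treat other smoothness functionals for scalar plots.

Strawn's presentation ends with the closed curve problem. The filaments should be closed, but there is no convenient test for closure in terms of curvature.

### Earlier Work on Closed Curves

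Arroyo, Garay and Mencía [3] studied when a periodic function is the curvature of a closed plane curve. Karcher [12] used symmetries to construct closed space curves of constant curvature.

The closest work is by Alese [1]. He characterized the lines $k+sf$ that consist of curvatures of closed *plane* curves, and he constructed infinite-dimensional affine spaces of such curvatures. His argument uses the fact that plane rotations commute. Isotropy rules out planar families, so filament plots need a non-commutative criterion.

### Summary of Contributions

1. We show that closing every filament of an analytic plot multiplies the optimal mean quadratic variation by exactly four (Theorem 1).
2. We classify the closed non-planar analytic plots, extending Alese's criterion to space (Theorem 2).
3. We show that no closed continuous plot has even an approximate tour property (Theorem 3).
4. We show that, within a finite-dimensional space of plots, the same obstructions hold for almost every sufficiently large finite dataset (Corollary 4).

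## 2. Aesthetic Optimization with Closed Curves

### Filaments

Identify $\mathbb R^2$ with $\mathbb C$. A continuous function $q=\kappa_1+i\kappa_2$ determines a Bishop frame [5] $F=(\mathbf T\ \mathbf N_1\ \mathbf N_2)$ and a curve $\gamma$ through
$$\mathbf T'=\kappa_1\mathbf N_1+\kappa_2\mathbf N_2,\qquad \mathbf N_j'=-\kappa_j\mathbf T,\qquad F(0)=I,\qquad \gamma(t)=\int_0^t\mathbf T .$$

A distance-preserving map from $\mathbb R^d$ to $L^2$ is affine. We therefore define a **plot** to be a family
$$q_x(t)=q_0(t)+\Phi(t)x,\qquad x\in\mathbb R^d,\quad t\in[0,1],$$
where $q_0$ and the $2\times d$ matrix $\Phi$ are continuous. We write $F_x,\mathbf T_x,\gamma_x$ for the frame, tangent and filament of $q_x$. Strawn takes $q_0=0$, but then $\gamma_0$ is a straight segment, so closure requires an offset.

A plot is

- **analytic** if $q_0$ and $\Phi$ extend to real-analytic $1$-periodic functions;
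- **closed** if $\gamma_x(1)=0$ and $F_x(1)=I$ for all $x$, which for periodic curvatures says that every $\gamma_x$ is $1$-periodic;
- **planar** if all its filaments lie in one plane.

The map $x\mapsto(\gamma_x(1),F_x(1))$ is real-analytic. So a plot is closed as soon as its filaments close for a set of $x$ of positive measure.

### Aesthetic Conditions

The following conditions come from [16].

1. **Isotropic isometry:** $\|e^T\Phi x\|_{L^2}=\|x\|$ for all $x$ and all unit vectors $e\in\mathbb R^2$. Equivalently, the $2d$ entries of $\Phi$ are orthonormal in $L^2$.
2. **Mean zero:** $\int_0^1\Phi=0$.
3. **Tour property:** every $\Phi(t)$ is, exactly or approximately, a nonzero multiple of a projection onto a plane. We use only the consequence that every $\Phi(t)$ has rank two.
4. **Smoothness:** for a data matrix $X=(x_1\ \cdots\ x_N)$, the quantity $\mathrm{MQV}(\Phi;X)=\frac1N\sum_n\|\Phi'x_n\|_{L^2}^2$ is small.

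An isotropic isometry is never planar. Indeed, if all $\mathbf T_x$ are orthogonal to a unit vector $\mathbf n$, then $e=(\mathbf n\cdot\mathbf N_1,\mathbf n\cdot\mathbf N_2)$ is a unit vector independent of $t$ and $x$, and $e^Tq_x=\mathbf n\cdot \mathbf T_x'=0$.

Let $\sigma_1\ge\dots\ge\sigma_d\ge0$ be the singular values of $X$, with left singular vectors $\mathbf u_k$. Strawn [16, Theorem 4] proved that the minimum of MQV under conditions 1 and 2 is
$$\mathrm{OPT}(X)=\frac{8\pi^2}{N}\sum_{k=1}^dk^2\sigma_k^2 .$$
It is attained by $\Phi(t)x=\sqrt2\sum_k(\mathbf u_k^Tx)e^{2\pi ikt}$.

### The Hinge Path

Let $\mathbf N_1,\mathbf N_2$ be the normals of the base frame $F_0$. Define $3\times d$ matrices $W$ and $\Omega$ by
$$W(t)x=\phi_1\mathbf N_2(t)-\phi_2\mathbf N_1(t)\quad\text{where }(\phi_1,\phi_2)=\Phi(t)x,\qquad \Omega(t)=\int_0^tW .$$
Then $W(t)x\perp\mathbf T_0(t)$ and $|W(t)x|=|\Phi(t)x|$. In particular $W(t)$ and $\Phi(t)$ have the same rank.

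Write $[v]_\times$ for the cross product with $v$. The rotation $R_x=F_xF_0^{-1}$ satisfies
$$R_x'=R_x[Wx]_\times,\qquad R_x(0)=I,\qquad \gamma_x(1)=\int_0^1R_x\mathbf T_0\,dt. \tag{1}$$
Thus $\gamma_x$ is obtained by bending $\gamma_0$ about the axes $W(t)x$. We call $\Omega$ the **hinge path**.

## 3. Main Results

### The Cost of Closure

**Theorem 1.** *Let $d\ge1$ and $X\neq0$.*

*(a) Every closed analytic plot in which $\Phi$ is an isotropic isometry satisfies* $\mathrm{MQV}(\Phi;X)>4\,\mathrm{OPT}(X)$.

*(b) For every $\varepsilon>0$ there is a closed analytic plot in which $\Phi$ is a mean-zero isotropic isometry with trigonometric polynomial entries and* $\mathrm{MQV}(\Phi;X)<(4+\varepsilon)\,\mathrm{OPT}(X)$.

### Characterization of Closed Plots

A **height function** is a $C^1$ function $h:[0,1]\to\mathbb R$ with finitely many critical points and $h(0)=h(1)$. A value of $h$ is **regular** if it is neither $h(0)$ nor a critical value.

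**Theorem 2.** *A non-planar analytic plot with $\Phi\not\equiv0$ is closed if and only if $F_0(1)=I$ and there is a height function $h$ such that*

*(i) $\Omega(t)=\Omega(u)$ whenever $h(t)=h(u)$;*

*(ii) $\displaystyle\sum_{h(t)=y}\frac{\mathbf T_0(t)}{|h'(t)|}=0$ for every regular value $y$.*

*In that case $\operatorname{rank}\Phi(t)\le1$ for every $t$, and $h$ takes each regular value at least four times.*

Condition (ii) is the spatial form of Alese's level-set condition. Condition (i) requires a single height function for all directions $x$. This is not needed in the plane, and it is the source of the factor four. It resembles the composition conditions in the center problem for Abel equations [8].

### Failure of the Tour Property

**Theorem 3.** *If a continuous plot has $\operatorname{rank}\Phi(t)=2$ for every $t\in[0,1]$, then $\{x:\gamma_x(1)=0\}$ has Lebesgue measure zero.*

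For large $d$ this applies to Strawn's approximate tour, with any continuous offset.

**Corollary 4.** *Let $\mathcal P$ be an $r$-dimensional vector space of analytic plots, and let $N>r$. For almost every $X\in\mathbb R^{d\times N}$, every plot in $\mathcal P$ that closes the $N$ data filaments is closed. Such a plot has $\operatorname{rank}\Phi(t)\le1$ for all $t$, and it obeys the bound of Theorem 1(a) if $\Phi$ is an isotropic isometry.*

For trigonometric polynomial plots of degree at most $K$, one has $r=2(d+1)(2K+1)$.

### Discussion

1. As in [16], MQV is computed from the linear part $\Phi$. For centered data, including the offset adds $\|q_0'\|_{L^2}^2$, so Theorem 1(a) also bounds the total. Theorem 1(b) makes no claim about this extra term.
2. Analyticity cannot be dropped from Theorem 1(a). Section 7 gives $C^\infty$ plots with a smaller factor, in which each filament retraces itself.

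## 4. Hinge Paths and Trees

### Entire Functions

Let $\mathcal B$ be the ring of entire functions of exponential type that are bounded on $\mathbb R$. For $f\in\mathcal B$ put
$$\operatorname{ind}f=\limsup_{\tau\to+\infty}\tau^{-1}\log|f(i\tau)| .$$
For a matrix, take the maximum over its entries. We use two classical facts.

**(A)** $\operatorname{ind}(fg)=\operatorname{ind}f+\operatorname{ind}g$. This is the Titchmarsh convolution theorem, transferred by the Paley–Wiener–Schwartz theorem [11, Theorems 4.3.3 and 7.3.1].

**(B)** If $f(s)$ and $f(-s)$ both have index at most $c$, where $c\ge0$, then $\sup_{\mathbb R}|f'|\le c\sup_{\mathbb R}|f|$. In particular, $f$ is constant if $c=0$. This is Bernstein's inequality combined with the Phragmén–Lindelöf principle [6, Chapters 6 and 11].

### The Tree of a Path

Let $w:[a,b]\to\mathbb R^3$ be absolutely continuous, and let $\ell(t,u)$ be its length between $t$ and $u$. Put
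$$\iota(v)=-\frac i2\begin{pmatrix}v_3&v_1-iv_2\\ v_1+iv_2&-v_3\end{pmatrix}.$$
For $s\in\mathbb C$, solve $S_s'=sS_s\,\iota(w')$ with $S_s(a)=I$, and set $S_s(t,u)=S_s(t)^{-1}S_s(u)$. These matrices have determinant one, and
$$S_{\bar s}^{\,*}=S_s^{-1},\qquad \|S_s(t,u)\|\le e^{|\operatorname{Im}s|\,\ell(t,u)/2}. \tag{2}$$
For real $s$ we have $S_s\iota(v)S_s^{-1}=\iota(R_sv)$, where $R_s'=sR_s[w']_\times$ and $R_s(a)=I$. When $w=\Omega x$, this $R_s$ is the rotation $R_{sx}$ of (1).

If $w=\tilde w\circ g$ with $\tilde w$ absolutely continuous and $g$ Lipschitz and piecewise monotone, the chain rule gives
$$S_s(t,u)=\tilde S_s(g(t),g(u)). \tag{3}$$

Define $\rho(t,u)=2\operatorname{ind}S_s(t,u)$.

The next lemma is a form of the length formula for reduced paths, and we do not claim it as new. The subject goes back to Hambly and Lyons [10], and length formulas for general rectifiable paths appear in [13, 17]. The passage from valuations to trees is familiar from the work of Morgan and Shalen. We include a proof because we need the metric $\rho$ itself.

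**Lemma 5.** *The function $\rho$ is a pseudometric, and*
$$|w(t)-w(u)|\le\rho(t,u)\le\ell(t,u).$$
*It vanishes exactly when $S_s(t)=S_s(u)$ for all $s$. The metric quotient $\Pi:[a,b]\to\mathcal T$ is a real tree. On any interval where $\Pi$ is locally injective, $\Pi$ is injective and $\rho=\ell$.*

*Proof.* Inverting a $2\times2$ matrix of determinant one permutes its entries up to sign. Hence $\rho$ is symmetric and nonnegative, and by (2) the growth of $S_s(t,u)$ is the same along both imaginary half-axes. Submultiplicativity of the norm gives the triangle inequality, and (2) gives $\rho\le\ell$.

Apply (B) to $\eta^*S_s(t,u)\xi$ for unit vectors $\xi,\eta$. Since $S_0=I$ and $\partial_sS_s(t,u)|_{s=0}=\iota(w(u)-w(t))$, we obtain the lower bound and the description of the zeros of $\rho$.

Write $[\xi,\eta]=\det(\xi\ \eta)$. Up to sign, the entries of $S_s(t,u)$ are the brackets of a column of $S_s(t)$ with a column of $S_s(u)$. The identity
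$$[\xi_1,\xi_2][\xi_3,\xi_4]=[\xi_1,\xi_3][\xi_2,\xi_4]-[\xi_1,\xi_4][\xi_2,\xi_3]$$
and (A) therefore give, for any four times,
$$\rho_{12}+\rho_{34}\le\max(\rho_{13}+\rho_{24},\ \rho_{14}+\rho_{23}).$$
A connected metric space with this four-point property is a real tree [9, Chapter 3].

In a real tree, a locally injective path is injective and runs along a geodesic segment. So $\rho$ is additive over partitions of such an interval. Refining the partition in the lower bound gives $\rho\ge\ell$. ∎

### A Moment Lemma

The next lemma replaces the polynomial approximation argument that Alese uses in the plane. Its Wronskian step is modeled on Bennewitz's proof of the Borg–Marchenko theorem [4].

**Lemma 6.** *Suppose $\rho(a,b)=\ell(a,b)$. Let $\mu$ be a finite $\mathbb R^3$-valued measure on $[a,b]$ with $\int R_s\,d\mu=0$ for all real $s$. Then $M(y)=\mu([a,y])$ satisfies $w'\times M=0$ almost everywhere.*

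*Proof.* Fix $y$ and put
$$Y_s=\int_{[a,y]}S_s(y,u)\,\iota(d\mu(u))\,S_s(u,y).$$
The entries of $Y_s$ lie in $\mathcal B$. By the hypothesis and analytic continuation, $Y_s$ also equals minus the same integral over $(y,b]$. We show that $Y_s$ does not depend on $s$.

Let $L=\ell(a,b)$. Choose standard basis vectors $\xi_0,\eta_0$ so that $\Delta=[\xi_0,S_s(a,b)\eta_0]$ has index $L/2$. Put
$$\alpha(u)=S_s(u,a)\xi_0,\qquad \beta(u)=S_s(u,b)\eta_0 .$$
Then $[\alpha(u),\beta(u)]=\Delta$ for all $u$. At $s=i\tau$ with $\tau>0$, (2) gives
$$|\alpha(u)|\le e^{\tau\ell(a,u)/2},\qquad |\beta(u)|\le e^{\tau\ell(u,b)/2}.$$

Since $Y_s$ is traceless, the form $B(\xi,\eta)=[\xi,Y_s\eta]$ is symmetric. Write $\alpha=\alpha(y)$ and $\beta=\beta(y)$. Brackets are invariant under matrices of determinant one, so
$$\begin{aligned}
B(\alpha,\alpha)&=\int_{[a,y]}[\alpha(u),\iota(d\mu)\alpha(u)]=O(e^{\tau\ell(a,y)}),\\
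B(\alpha,\beta)&=\int_{[a,y]}[\alpha(u),\iota(d\mu)\beta(u)]=O(e^{\tau L/2}),\\
B(\beta,\beta)&=-\int_{(y,b]}[\beta(u),\iota(d\mu)\beta(u)]=O(e^{\tau\ell(y,b)}).
\end{aligned}$$
For a fixed vector $\xi$, Cramer's rule gives $\Delta\xi=[\xi,\beta]\alpha+[\alpha,\xi]\beta$. Hence $\Delta^2B(\xi,\xi)=O(e^{\tau L})$.

By (A) and polarization, $\operatorname{ind}Y_s\le0$. Since $Y_{\bar s}^*=-Y_s$, the same holds for $Y_{-s}$. By (B), $Y_s=Y_0=\iota(M(y))$.

We have shown that $R_s(y)M(y)=\int_{[a,y]}R_s\,d\mu$. Differentiating at $s=0$ and applying Fubini's theorem gives
$$0=\int_{[a,y]}(w(y)-w(u))\times d\mu(u)=\int_a^yw'(z)\times M(z)\,dz .$$
This holds for every $y$, which proves the lemma. ∎

### Proof of Theorem 3

We use the following observation here and in Section 5.

**(C)** If $D(u)$ is a $C^1$ one-parameter family of $3\times d$ matrices of rank at least two, then $\bigcup_u\ker D(u)$ is a null subset of $\mathbb R^d$.

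Indeed, locally in $u$, the equation $D(u)x=0$ expresses two coordinates of $x$ as $C^1$ functions of $u$ and the other $d-2$ coordinates.

Suppose the theorem fails. By analyticity in $x$, we have $\gamma_x(1)=0$ for all $x$. Since $W$ is continuous of rank two, there is $\delta>0$ such that $\Omega(u)-\Omega(t)$ has rank at least two whenever $0<|u-t|\le\delta$. The set
$$Z=\{(t,x):\ \Omega(u)x=\Omega(t)x\text{ for some }u\text{ with }0<|u-t|\le\delta\}$$
is $\sigma$-compact, and by (C) its section at each $t$ is null. By Fubini's theorem, we may fix $x$ so that $E=\{t:(t,x)\in Z\}$ is null. Take $w=\Omega x$.

We claim that $\Pi$ is locally injective. Suppose $\Pi(t_1)=\Pi(t_2)$ with $0<t_2-t_1\le\delta$. If $\Pi$ were constant on $[t_1,t_2]$, this interval would lie in $E$. So there is $c\in(t_1,t_2)$ with $\Pi(c)\ne\Pi(t_1)$. Every interior point of the segment from $\Pi(t_1)$ to $\Pi(c)$ is visited at a time in $(t_1,c)$ and again in $(c,t_2)$. Both times lie in $E$. The Lipschitz function $\rho(t_1,\cdot)$ thus maps the null set $E$ onto a set containing an interval, which is impossible.

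By Lemma 5, $\rho(0,1)=\ell(0,1)$. Lemma 6 with $d\mu=\mathbf T_0\,dt$ now gives $Wx\times\gamma_0=0$. The vector $Wx$ is orthogonal to $\mathbf T_0$, and it is nonzero on a dense set because $E$ contains no interval. Therefore $\gamma_0\cdot\mathbf T_0=0$ everywhere. So $|\gamma_0|$ is constant, and hence zero. This contradicts $|\gamma_0'|=1$. ∎

## 5. Classification of Closed Plots

### Analytic Trees Do Not Branch

**Lemma 7.** *Let $w$ be nonconstant and analytic near $[0,1]$. Then $\mathcal T$ is an interval $[0,L]$. The quotient map $h=\Pi$ is $C^1$ with $|h'|=|w'|$. Moreover $w=\tilde w\circ h$, where $\tilde w$ has unit speed and $\tilde\rho(0,L)=L$.*

*Proof.* Near a time $t_0$, choose a linear functional $\lambda$ and an analytic coordinate $z$ with $\lambda(w-w(t_0))=z^m$. Let $r$ be the greatest common divisor of the exponents in the Taylor series of $w-w(t_0)$. Then
$$w=w(t_0)+P(z^r),$$
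where the exponents of $P$ have no common divisor. The germ $P$ is injective, because $\lambda P$ is a monomial and $P$ is not even.

If $r$ is odd, then $w$ is locally injective, and we call $t_0$ a *passage*. If $r$ is even, then $w$ retraces itself, and so does $\Pi$ by (3). In both cases $\Pi$ is injective on each side of $t_0$. By compactness, $\mathcal T$ is a finite union of segments and the fibers of $\Pi$ are finite.

Fix $p\in\mathcal T$, and consider two passages through $p$ that share a direction of the tree. They share a half-branch of $w$. Orient both so that this half-branch is $z>0$, and use the same $\lambda$ for both. The shared half-branch has a unique Puiseux expansion in the variable $\lambda$. This expansion determines $P$, since the exponents of $P$ have no common divisor.

Both passages have $r$ odd, so the other half-branch of each is $P(\zeta)$ for $\zeta<0$. By (3) and Lemma 5, their other directions in $\mathcal T$ coincide too. Thus passages join each direction at $p$ to at most one other.

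The path $\Pi$ visits every component of $\mathcal T\setminus\{p\}$, and it changes component only at passages. So there are at most two components, and $\mathcal T$ is an interval.

Lemma 5 shows that $w$ factors through $h$ and that $|h'|=|w'|$ on each monotone piece. At a turning point of $h$ we have $w'=0$, so $h$ is $C^1$. Finally, (3) gives $\tilde\rho(0,L)=L$. ∎

We also need an elementary extension principle.

**(D)** Let $h$ be a height function. If a continuous vector function $f$ is constant on all but finitely many fibers of $h$, then $f=\tilde f\circ h$ with $\tilde f$ continuous.

Indeed, at an exceptional value, the monotone pieces of $h$ show that $\tilde f$ has one-sided limits. On the exceptional fiber, every value of $f$ is one of these limits. If the exceptional value is interior to the range, $h$ crosses it at some point, so the two limits agree.

### Proof of Theorem 2

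**Sufficiency.** By (i), $\Omega=\tilde\Omega\circ h$. The function $\tilde\Omega$ is continuous, has bounded variation, and is $C^1$ at regular values, so it is absolutely continuous. By (3), $R_x=\tilde R_x\circ h$ for a continuous $\tilde R_x$. Hence $R_x(1)=I$ and $F_x(1)=F_0(1)=I$. A change of variables in (1), together with (ii), gives $\gamma_x(1)=0$.

**Necessity, step 1: a separating direction.** The ranges of the matrices $W(t)$ do not lie in a common line $\mathbb R\mathbf n$. Otherwise $\mathbf T_0\perp\mathbf n$ on a dense set and every $R_x$ fixes $\mathbf n$, so the plot would be planar.

We claim that there are $x$, with $\Omega x$ nonconstant, and a dense set $G\subset[0,1]$ such that
$$t\in G,\quad \Omega(u)x=\Omega(t)x\quad\Longrightarrow\quad\Omega(u)=\Omega(t). \tag{4}$$

Suppose first that some difference $\Omega(u)-\Omega(t)$ has rank at least two. By analyticity, for all but finitely many $t$, the rank is at least two for all but finitely many $u$. Let $G$ be a countable dense set of such $t$. For each $t\in G$, the vectors $x$ that violate (4) lie in a null set given by (C), together with finitely many proper subspaces. So almost every $x$ works.

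Otherwise all differences have rank at most one, and so do the matrices $\Omega(t)=\Omega(t)-\Omega(0)$. Two rank-one matrices whose difference has rank at most one share either their range or their kernel. Two of the nonzero $\Omega(t)$ have different ranges, so these two have a common kernel. Any other nonzero $\Omega(t)$ differs in range from one of the two, so it has that kernel too. Any $x$ outside this kernel works.

**Step 2: condition (i).** Apply Lemma 7 to $w=\Omega x$. Closure gives $R_s(1)=I$ for all real $s$. By continuity in $s$, also $S_s(1)=I$. Hence $h(0)=h(1)$, and $h$ is a height function.

On an interval of regular values, let $t_1(y),\dots,t_m(y)$ be the inverse branches of $h$. The points $w(t_j(y))$ coincide. By (4), the matrices $\Omega(t_j(y))$ coincide for a dense set of $y$, and hence for every $y$ in the interval. Now (D) gives (i).

Differentiating $\Omega=\tilde\Omega\circ h$ gives
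$$W(t)=h'(t)\,\tilde\Omega'(y)\qquad\text{whenever }h(t)=y\text{ is regular}. \tag{5}$$

**Step 3: condition (ii).** Let $\mu$ be the image of $\mathbf T_0\,dt$ under $h$, and put $M(y)=\mu([0,y])$. Then $M$ is absolutely continuous, $M(0)=0$, and $M'$ is the sum in (ii).

By (1) and (3), the identities $\gamma_{sx}(1)=0$ say that $\int\tilde R_s\,d\mu=0$. Lemma 6 shows that $M$ is parallel to the unit vector $\tilde w'$ almost everywhere. By (5), each term of $M'$ is orthogonal to $\tilde w'$. Therefore $(|M|^2)'=0$, so $M=0$. This proves (ii).

**The rank.** Let $h$ be any height function satisfying (i) and (ii). Then (5) holds. Suppose $W$ has rank two somewhere, and hence outside a finite set.

At a time of rank two, $\mathbf T_0$ is the unit normal to the range of $W$, up to sign. By (5) and (D), $\mathbf T_0\mathbf T_0^T$ is a continuous function of $h$. A continuous line field on an interval can be oriented, so $\mathbf T_0=\pm\tilde{\mathbf T}\circ h$ for a continuous unit field $\tilde{\mathbf T}$. The sign is constant by continuity. All terms in (ii) then point in the same direction, a contradiction.

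**The multiplicity.** Since $h(0)=h(1)$, a regular value is taken an even number of times. Suppose one is taken exactly twice. Near it there are two inverse branches, with $t_1't_2'<0$ and
$$|t_1'|\,\mathbf T_0(t_1)+|t_2'|\,\mathbf T_0(t_2)=0 .$$
So $t_1+t_2$ is a constant $c$, and $\mathbf T_0(c-t)=-\mathbf T_0(t)$ on an interval. By analyticity this holds at $t=c/2$, which is impossible. ∎

## 6. The Factor Four

### An Interval Inequality

The curvature functions must traverse each level four times, but possibly at different speeds. The next lemma shows that unequal speeds give no advantage.

**Lemma 8.** *Let $I$ be an interval and $f\in H_0^1(I)$, with $f\ge0$. Suppose $\int_If=mA$, where $A>0$ and $0<m\le1$. Then for every $\omega>0$,*
$$\int_I(f'^2-\omega^2f^2)\ \ge\ \frac{\omega^3A^2}{4}\,\big(m\pi-\omega|I|\big).$$

*Proof.* By scaling, assume $\omega=1$. Put $\ell=|I|$ and $Q(f)=\int(f'^2-f^2)$. We first prove the case $m=1$, namely
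$$Q(f)\ge\tfrac14(\pi-\ell)\Big(\int f\Big)^2. \tag{6}$$

If $\ell>2\pi$, extend $f$ by zero. Since $|\hat f|\le\int f$, Plancherel's theorem gives $Q(f)\ge-\frac{2}{3\pi}(\int f)^2$, which implies (6).

If $\ell\le2\pi$, take $I=[-b,b]$ and $g=\cos t-\cos b$. Then
$$-g''-g=\cos b,\qquad \int g=2(\sin b-b\cos b)>0 .$$
So $g$ is $Q$-orthogonal to the mean-zero functions in $H_0^1(I)$. On those functions $Q\ge0$, by the periodic Wirtinger inequality. Decomposing $f$ accordingly gives
$$Q(f)\ge\frac{\cos b}{2(\sin b-b\cos b)}\Big(\int f\Big)^2 .$$
With $z=\pi/2-b$, inequality (6) therefore follows from
$$(\sin z-z\cos z)+\Big(\frac\pi2-z\Big)z\sin z\ge0,\qquad |z|\le\frac\pi2 .$$
For $z\ge0$, both terms are nonnegative. For $z<0$, the first term has absolute value $\int_0^{|z|}t\sin t\,dt\le\frac{|z|}2\,z\sin z$, which is less than the second term.

Now let $m<1$. If $\ell\ge\pi$, the claim follows from (6) because $m^2(\pi-\ell)\ge m\pi-\ell$. If $m\pi\le\ell\le\pi$, it follows because $Q(f)\ge0$. If $\ell<m\pi$, apply (6) to $\tilde f(t)=f(mt)$. We have $\int\tilde f=A$ and $Q(\tilde f)\le mQ(f)$, so
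$$Q(f)\ge\frac{A^2}{4m^2}(m\pi-\ell)\ge\frac{A^2}4(m\pi-\ell).\qquad∎$$

### Proof of Theorem 1(a)

The plot is non-planar, so Theorem 2 applies. Regard $h,\Omega,W$ as functions on the circle $\mathbb R/\mathbb Z$. By (i), $\Omega$ is not locally injective at a turning point of $h$. So $W$ and $\Phi$ vanish there.

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\|\Phi'x\|_{L^2}^2$ relative to $\|\Phi x\|_{L^2}^2=2\|x\|^2$. We show that
$$\lambda_k\ge(4\pi k)^2. \tag{7}$$

Fix a $k$-dimensional subspace $V\subset\mathbb R^d$ and $\varepsilon>0$. Choose regular values $y_1<\dots<y_{k-1}$ that divide the range of $h$ into intervals $J_1,\dots,J_k$ with $|h^{-1}(J_j)|\le1/k+\varepsilon$.

Each $\tilde\Omega'(y_j)$ has rank at most one, so some nonzero $x\in V$ is annihilated by all of them. By (5), the function $f=|\Phi x|$ vanishes on every fiber $h^{-1}(y_j)$.

Cut the circle at these fibers and at the turning points of $h$. On each resulting arc $I$, we have $f\in H_0^1(I)$, and $h$ maps $I$ monotonically into a single $J_j$. Put $A_j=\int_{J_j}|\tilde\Omega'x|$, which is positive because $\Phi x$ is analytic and nonzero. By (5),
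$$\int_If=\int_{h(I)}|\tilde\Omega'x|=m_IA_j,\qquad 0<m_I\le1 .$$
Every regular value is taken at least four times. So the arcs over $J_j$ satisfy $\sum_Im_I\ge4$ and $\sum_I|I|\le1/k+\varepsilon$.

Sum Lemma 8 over all arcs with $\omega=4\pi/(1/k+\varepsilon)$. The right side is nonnegative for each $j$, so
$$\|\Phi'x\|_{L^2}\ge\|f'\|_{L^2}\ge\omega\|\Phi x\|_{L^2}. \tag{8}$$
The Courant–Fischer principle and $\varepsilon\to0$ give (7).

For $k=1$ we may take $\varepsilon=0$, and (8) holds for every $x\neq0$. Equality in its first inequality would force $\Phi x$ to have constant direction on an interval. By analyticity, $e^T\Phi x\equiv0$ for some unit vector $e$, contrary to isotropy. Hence $\lambda_1>(4\pi)^2$.

The trace inequality for positive semidefinite matrices now gives
$$\mathrm{MQV}(\Phi;X)\ge\frac2N\sum_k\lambda_k\sigma_k^2>\frac{32\pi^2}N\sum_kk^2\sigma_k^2=4\,\mathrm{OPT}(X).\qquad∎$$

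### An Explicit Family of Closed Curves

The next construction uses reflection symmetries, in the spirit of [1, 12].

**Lemma 9.** *Let $\theta$ be real-analytic and odd, with $\theta(t+\frac12)=-\theta(t)$ and $\theta'(0)=0$. Let $a$ be real, continuous, odd and $\frac12$-periodic. Then the filament of*
$$q=e^{i\theta}\big(2\pi+a-i\theta'\cot2\pi t\big)$$
*satisfies $\gamma(1)=0$ and $F(1)=I$.*

*Proof.* The function $p=-\theta'/\sin2\pi t$ is analytic, odd and $\frac12$-periodic. Define real vectors $\mathbf b,\mathbf n$ by $\mathbf b+i\mathbf n=e^{-i\theta}(\mathbf N_1+i\mathbf N_2)$. With $\beta=2\pi+a$ and $\alpha=p\cos2\pi t$, the frame equations become
$$\mathbf T'=\beta\mathbf b+\alpha\mathbf n,\qquad \mathbf b'=-\beta\mathbf T+\theta'\mathbf n,\qquad \mathbf n'=-\alpha\mathbf T-\theta'\mathbf b .$$
Since $\alpha+i\theta'=pe^{-2\pi it}$, the vector $\mathbf Z=e^{2\pi it}(\mathbf T+i\mathbf b)$ satisfies
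$$\mathbf Z'=-ia\mathbf Z+p\,\mathbf n,\qquad \mathbf n'=-p\operatorname{Re}\mathbf Z .$$
The coefficients are odd about both $0$ and $\frac14$. By uniqueness, $(\mathbf Z,\mathbf n)$ is even about both points, and so it is $\frac12$-periodic. Therefore $\mathbf T(t+\frac12)=-\mathbf T(t)$, and the frame is $1$-periodic. ∎

### Proof of Theorem 1(b)

Let $v$ be a real odd trigonometric polynomial with $v(t+\frac12)=-v(t)$ and $v'(0)=0$. Put $\theta=\arctan v$ and $a_k=\sqrt2\sin4\pi kt$, and define
$$q_0=e^{i\theta}(2\pi-i\theta'\cot2\pi t),\qquad \Phi(t)x=(1+iv(t))\sum_{k=1}^d(\mathbf u_k^Tx)\,a_k(t).$$
This plot is analytic. It is closed by Lemma 9, applied with $a=\sqrt{1+v^2}\,\sum_k(\mathbf u_k^Tx)a_k$.

The functions $a_k$ are orthonormal and have mean zero. The shift by $\frac12$ shows that $\int va_k=\int va_ka_l=0$. So $\Phi$ is a mean-zero isotropic isometry provided that $\int v^2a_ka_l=\delta_{kl}$. For this it suffices that $v^2-1$ be orthogonal to
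$$\mathcal C=\operatorname{span}\{\cos4\pi jt:0\le j\le2d\}.$$

We choose $v$ close to a square wave. Let
$$P_m(z)=c_m\int_0^z\zeta^2(1-\zeta^2)^m\,d\zeta,\qquad P_m(1)=1,\qquad v_m(t)=P_m(\sin2\pi t).$$
Then $c_m=O(m^{3/2})$, $|v_m|\le1$, and $v_m^2\to1$ in $L^1$. Moreover,
$$\int_0^1v_m'^2\sin^22\pi t\,dt=4\pi^2c_m^2\int_0^1\sin^62\pi t\,\cos^{4m+2}2\pi t\,dt=O(m^{-1/2}). \tag{9}$$

Consider the smooth map $L^1\times\mathcal C\to\mathcal C$ given by
$$(g,r)\mapsto\operatorname{proj}_{\mathcal C}\big(g(1+r)^2-1\big).$$
It vanishes at $(1,0)$, where its derivative in $r$ is twice the identity. By the implicit function theorem, for large $m$ there are $r_m\in\mathcal C$, with $r_m\to0$, such that $v=v_m(1+r_m)$ satisfies $v^2-1\perp\mathcal C$. This $v$ has all the required symmetries.

Finally,
$$(va_k)'=v_m'(1+r_m)a_k+v_mr_m'a_k+va_k' .$$
The first term tends to zero in $L^2$, by (9) and the bound $|a_k|\le2\sqrt2\,k|\sin2\pi t|$. The second tends to zero because $\mathcal C$ is finite-dimensional. The norm of the third tends to $4\pi k$. Hence $\|\Phi'\mathbf u_k\|_{L^2}^2\to32\pi^2k^2$, and
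$$\mathrm{MQV}(\Phi;X)=\frac1N\sum_k\sigma_k^2\|\Phi'\mathbf u_k\|_{L^2}^2\longrightarrow4\,\mathrm{OPT}(X).\qquad∎$$

## 7. Finite Datasets and Smooth Plots

### Proof of Corollary 4

We use a dimension count of the kind in Sontag [15]. For $p\in\mathcal P$, the map $E(p,x)=(\gamma_x(1),F_x(1)-I)$ is jointly analytic.

Suppose $E(p,\cdot)\not\equiv0$ but $E(p,x_n)=0$ for all $n$. For each $n$, some $x$-derivative $g_n$ of a component of $E$, possibly of order zero, satisfies
$$g_n(p,x_n)=0,\qquad \nabla_xg_n(p,x_n)\ne0 .$$
There are countably many choices of $(g_1,\dots,g_N)$. For each choice, these conditions define a manifold of pairs $(p,X)$ of dimension $r+dN-N<dN$. Its projection to $\mathbb R^{d\times N}$ is null. This proves the first assertion.

The rank bound follows from Theorem 2, and it is immediate for planar plots. The last assertion is Theorem 1(a). ∎

### Example: Retraced Filaments

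Fix $0<\delta<\frac14$. By the intermediate value theorem, there is a smooth odd function $\vartheta$ on $[-\delta,\delta]$ that equals $\pi/2$ near $\delta$ and has $\int\cos\vartheta=0$. The real curvature $\vartheta'$ produces a loop with zero displacement. It takes the frame $(\mathbf T,\mathbf N_1,\mathbf N_2)$ to $(-\mathbf T,-\mathbf N_1,\mathbf N_2)$.

Let $q_0$ consist of two copies of $\vartheta'$, centered at $0$ and $\frac12$ on the circle. For any smooth complex $\psi$ supported in $[\delta,\frac12-\delta]$, put
$$q(t)=q_0(t)+\psi(t)-\overline{\psi(1-t)} .$$
On $[\frac12+\delta,1-\delta]$, the frame is $(-\mathbf T,-\mathbf N_1,\mathbf N_2)(1-t)$. The curve goes out, turns around, retraces its path, and turns around again. It is therefore closed.

Letting $\psi$ depend linearly on $x$ has two consequences.

1. For $d\ge2$, a closed smooth plot can have rank two outside a set of measure $4\delta$. So the word "every" in Theorem 3 cannot be weakened to "most".

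2. Take $\psi=\sum_k(\mathbf u_k^Tx)\psi_k$. The real part of $\Phi x$ is odd and the imaginary part is even. So $\Phi$ is a mean-zero isotropic isometry if each of the systems $\{\sqrt2\operatorname{Re}\psi_k\}$ and $\{\sqrt2\operatorname{Im}\psi_k\}$ is orthonormal, and the second has mean zero.

   The Dirichlet eigenvalues on $(0,\frac12)$ are $(2\pi k)^2$. By interlacing, the $k$th eigenvalue under the mean-zero constraint is at most $(2\pi(k+1))^2$. Approximate the two systems of eigenfunctions in $H^1$ by compactly supported smooth systems with the same constraints, and choose $\delta$ accordingly. For any $\varepsilon>0$ this gives
$$\mathrm{MQV}(\Phi;X)\le\frac{4\pi^2}{N}\sum_k\big(k^2+(k+1)^2\big)\sigma_k^2+\varepsilon .$$

Thus the optimal factor for $C^\infty$ plots is at most $5/2$. When the singular values are equal, it is at most $1+O(1/d)$.

## 8. Conclusion and Future Directions

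An analytic filament plot can be closed while keeping the isotropic isometry and mean-zero conditions. The tour property is then lost, and the optimal mean quadratic variation grows by a factor of exactly four. Three questions remain open.

**Tours almost everywhere.** Can a closed continuous plot have rank two for almost every $t$? Its tree may branch, and Lemma 6 does not cover branching trees.

**Smooth plots.** What is the exact cost of closure among $C^\infty$ plots, as a function of the singular values?

**Simple curves.** The filaments of Theorem 1(b) may intersect themselves. What does it cost to make them simple on a bounded set of data?
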